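# WHEN CAN η-WEAK DEPENDENCE IMPROVE THE RATE OF THE RELATIVE ERROR REGRESSION ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual almost complete bound for the stochastic error of the kernel relative error regression estimator is $\sqrt{\ln n/(nh_n)}$. We fix the law of $(X,Y)$ and ask whether some stationary η-weakly dependent sequence with this marginal does better at almost every point. We take bandwidths $n^{-\beta}$ and impose regularity conditions, including more than four inverse moments and a lower bound on the conditional density near the regression curve. Under geometric dependence, an improvement is possible if and only if $Y^{-2}$ has an exponential moment. If $P(Y<y)\asymp y^p$ with $p>8$, it is possible with $\eta_k=O(k^{-a})$ if and only if $a\le p/2-1$. When the exponential moment is finite, our construction and a suitable bandwidth give the rate $\sqrt{\ln n/n}$ for a Lipschitz regression function, uniformly on interior compact sets.

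2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 62M10, 60G10.
*Key words and phrases.* Almost complete convergence, η-dependence, inverse moments, lower bound, relative error regression.

## 1. Introduction

Let $Y>0$ be a response and $X$ a real covariate. As shown in [13], the mean squared relative error of a prediction of $Y$ is minimized by

$$r(x)=\frac{r_1(x)}{r_2(x)},\qquad r_l(x)=E(Y^{-l}\mid X=x).\tag{1.1}$$

The score of this criterion is

$$\psi=Y^{-1}-r(X)Y^{-2}=\frac{1-T}{4r(X)},\qquad T=\Big(\frac{2r(X)}{Y}-1\Big)^2.\tag{1.2}$$

It is centred given $X$ and bounded above. Hence, to offset one small response $Y$, a number of observations of order $Y^{-2}$ is needed. We show that this fact determines how much dependence is required to speed up the estimation of $r$.

The kernel estimator of $r$ was studied by [9] for independent data. Under the weak dependence of [6], kernel regression and density estimators were treated by [2] and [14]. Later, [3] obtained the same normal limit as for independent data, for density estimators, assuming bounded joint densities at all lags. Integrated variance bounds without joint densities are due to [15] and [4]. Recently, Djeniba, Leulmi and Mezhoud [5] gave the almost complete rate $\sqrt{\ln n/(nh_n)}$ for the relative error estimator under geometric η-dependence. Their hypotheses include a joint density for $(X_1,X_2)$, and their truncation argument uses $E\exp(Y^{-2})<\infty$.

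In another direction, sums with prescribed marginals can be made small by antithetic sampling [8] and complete mixability [16]. Sequences with an arbitrary centred marginal and small partial sums were constructed by [17] and [1], with no requirement on the decay of dependence. To our knowledge, the decay compatible with such cancellation in a kernel estimator has not been determined.

We fix the marginal law and ask whether *any* sequence with a given decay beats the rate of [5]. A negative answer is a lower bound for every such sequence, whereas a minimax bound concerns only the least favourable one. Under the regularity conditions of Section 3 we prove the following.

- If $Y^{-2}$ has an exponential moment, some sequence satisfying the stated dependence hypotheses of [5] has uniform error $O(h_n)+O_{a.co}(\ln n/(nh_n))$. For exponential tails and regular bandwidths, the second term cannot be reduced.
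- If $Y^{-2}$ has no exponential moment, no geometrically η-dependent sequence improves the rate of [5] at almost every point. Up to the unit of $Y$, the moment condition of [5] is thus the exact dividing line.
- If $P(Y<y)\asymp y^p$ with $p>8$ and $h_n=n^{-\beta}$, the fastest polynomial decay that permits such an improvement is $k^{1-p/2}$.

These results concern the kernel estimator, and the polynomial threshold for $p\le8$ is not determined here. Our construction repeats covariate values, and we prove that this is unavoidable in the range of decays considered.

Section 2 contains the definitions, Section 3 the results and their proofs, and Section 4 three examples. The covariance inequalities are proved in the Appendix.

## 2. Definition and estimation

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary, each with the law of $(X,Y)$. The sequence is η-weakly dependent if there are numbers $\eta_k\downarrow0$ such that

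$$|Cov(\varphi_1(Z_{s_1},\dots,Z_{s_u}),\varphi_2(Z_{t_1},\dots,Z_{t_v}))|\le\big[u\|\varphi_2\|_\infty Lip(\varphi_1)+v\|\varphi_1\|_\infty Lip(\varphi_2)\big]\eta_k\tag{2.1}$$

for all bounded Lipschitz $\varphi_1,\varphi_2$, whenever $\min t_j-\max s_i\ge k$. Lipschitz constants refer to the $\ell^1$ norm. The dependence is *geometric* if $\eta_k=O(e^{-ck})$ for some $c>0$.

Write $h=h_n$ and $K_x(u)=K((x-u)/h)$. The estimator and its natural centring are

$$\widehat r(x)=\frac{\widehat r_1(x)}{\widehat r_2(x)},\qquad \bar r_n(x)=\frac{E\widehat r_1(x)}{E\widehat r_2(x)},\qquad\text{where }\ \widehat r_l(x)=\frac1{nh}\sum_{i=1}^nY_i^{-l}K_x(X_i).\tag{2.2}$$

If the corresponding denominator vanishes, we put $\widehat r=0$ or $\bar r_n=r$.

We write $U_n=O_{a.co}(\epsilon_n)$ if $\sum_nP(|U_n|>C\epsilon_n)<\infty$ for some $C$, and $U_n=o_{a.co}(\epsilon_n)$ if this holds for every $C>0$. The letters $c,C$ denote positive constants that may change from line to line. The variables $\psi_i,T_i$ are those of (1.2) evaluated at $Z_i$, and $W_i=1+Y_i^{-2}$. For a bounded measurable function $\rho$ and a finite set $A\subset\mathbb Z$, put

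$$g_x(u,y)=K_x(u)\big(y^{-1}-\rho(x)y^{-2}\big),\qquad S_A(x)=\sum_{i\in A}\big(g_x(Z_i)-Eg_x(Z_i)\big).\tag{2.3}$$

## 3. Main results

We use the following assumptions.

- $(A_1)$ $X$ takes values in $[0,1]$ and has density $f$. On $[0,1]$, the functions $f,r_1,r_2$ are continuous and positive, and $r$ is Lipschitz.
- $(A_2)$ $K$ is a Lipschitz probability density vanishing outside $[-b,b]$.
- $(A_3)$ $h_n\to0$ and $nh_n/\ln n\to\infty$.
- $(A_4)$ $EY^{-\kappa}<\infty$ for some $\kappa\in(4,8]$.
- $(A_5)$ $\sup_xE(Y+Y^{-4}\mid X=x)<\infty$. For some $c_0>0$ and all $x$, the conditional law $\mu_x$ of $Y$ dominates $c_0$ times Lebesgue measure on $[r(x)-c_0,r(x)+c_0]$.
- $(A_6)$ $\eta_k=O(k^{-a})$, where $a(\kappa-4)>12$.

Only $(A_6)$ restricts the dependence. It implies $a>3$, and it holds for every geometrically dependent sequence. Assumption $(A_5)$ is needed only for the construction. We do not impose the condition $nh_n^{6+\xi}\to\infty$ of [5]. Under $(A_1)$ and $(A_2)$,

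$$|\bar r_n-r|\le Ch,\qquad T\le C(1+Y^{-2}),\qquad Y^{-2}\le C(1+T).$$

### 3.1. A sequence with a faster rate

**Theorem 3.1.** *Assume $(A_1)$–$(A_3)$ and $(A_5)$. There is a stationary sequence with the given marginal, not depending on $K$ or $(h_n)$, in which $X_1$ and $X_2$ are independent and which has the following properties.*

*(i) If $E\exp(\lambda Y^{-2})<\infty$ for some $\lambda>0$, it is geometrically η-dependent. If $P(Y<y)=O(y^p)$ as $y\to0$, with $p>4$, then $\eta_k=O(k^{1-p/2})$.*

*(ii) If $u_n\ge1$ and $\sum_nE(Y^{-2}-u_n)_+<\infty$, then for every compact $\mathcal S\subset(0,1)$,*

$$\sup_{x\in\mathcal S}|\widehat r(x)-r(x)|=O(h_n)+O_{a.co}\Big(\frac{u_n}{nh_n}\Big).\tag{3.1}$$

*(iii) If $EY^{-8}<\infty$ and $h_n=n^{-\beta}$ with $0<\beta<1$, then for almost every $x$,*

$$\widehat r(x)-\bar r_n(x)=O_{a.co}\big(n^{-\epsilon}(nh_n)^{-1/2}\big),\qquad\epsilon=\tfrac17\min(\beta,1-\beta).\tag{3.2}$$

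Under an exponential moment we may take $u_n=C\ln n$. The choice $h_n=\sqrt{\ln n/n}$ then gives the uniform rate $\sqrt{\ln n/n}$. The proof uses three lemmas.

**Lemma 3.2.** *Under $(A_1)$ and $(A_5)$, there is a random block $(X,Y_1),\dots,(X,Y_N)$ with a common covariate of density $f$ such that*

$$\sum_{j\le N}T_j=N,\qquad E\sum_{j\le N}\varphi(X,Y_j)=EN\cdot E\varphi(X,Y)\quad\text{for all }\varphi\ge0.\tag{3.3}$$

*The law of $N$ is aperiodic, $\sup_xE(N^2\mid X=x)<\infty$, and*

$$P(N>Ct)\le CP(Y^{-2}>t),\qquad t\ge1.\tag{3.4}$$

*Proof.* Draw $X$ and condition on $X=x$. We call $\varepsilon=T-1$ the *excess* of a response. For $|\varepsilon|\le1/2$, the response $y_x(\varepsilon)=2r(x)/(1+\sqrt{1+\varepsilon})$ has excess $\varepsilon$. Let $\nu_x$ be the image under $y_x$ of the uniform law on $[-d,d]$. By $(A_5)$, we can choose $d,\omega\in(0,1/2]$, independent of $x$, such that

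$$\mu_x=\omega\nu_x+(1-\omega)\mu_x'$$

for a probability measure $\mu'_x$. The excess is centred under $\mu_x$ and $\nu_x$, hence also under $\mu_x'$. Its variance under $\mu_x'$ is bounded in $x$.

Build the block in four steps. In steps 2–4 we specify excesses and convert them into responses by $y_x$. Each pair uses a fresh variable $U$, uniform on $[0,d)$.

1. Draw $M$ independent responses from $\mu'_x$. Let $\Sigma$ be their total excess.
2. Append $U,U'$, where $U'\in[0,d)$ is determined by $\Sigma+U+U'=Ld$ with $L\in\mathbb Z$. The variable $U'$ is also uniform.
3. Append $|L|$ pairs $-\operatorname{sign}(L)\,(U,d-U)$.
4. Append $Q$ pairs $(U,-U)$.

The total excess is zero. Steps 2 and 3 contribute on average $e_x=2+2E|L|\le C\sqrt M$ entries. Fix an odd $M$ so large that $e_x<M\omega/(1-\omega)$ for all $x$. Take $Q$ binomial with $M$ trials, independent of the other draws given $x$, with $e_x+2EQ=M\omega/(1-\omega)$.

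The mean counting measure of the excesses in steps 2–4 is a linear combination of the uniform laws on $[0,d]$ and $[-d,0]$. Its first moment is $-E\Sigma=0$, so the two coefficients are equal. The mean counting measure of all responses is therefore

$$M\mu_x'+\frac{M\omega}{1-\omega}\nu_x=\frac M{1-\omega}\mu_x.$$

This proves (3.3).

The length $N$ takes two consecutive odd values with positive probability, so it is aperiodic. Finally, $N\le C(1+\sum_{j\le M}Y_j^{-2})$ and $\mu_x'\le2\mu_x$, which gives the remaining claims. □

Concatenate independent copies of this block in the stationary way: the block covering time $0$ is biased by its length, and $0$ is uniformly located in it. By (3.3), the resulting sequence $(Z_i')$ has the required marginal. Let $(Z_i'')$ be an independent copy and put

$$Z_{2i-1}=Z_i',\qquad Z_{2i}=Z_i''.\tag{3.5}$$

A shift by one exchanges the two copies and shifts one of them, so $(Z_i)$ is stationary. Also, $Z_1$ and $Z_2$ are independent.

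**Lemma 3.3.** *The sequence (3.5) satisfies Theorem 3.1(i).*

*Proof.* We first treat $(Z'_i)$. Let $p_l$ be the probability that a block starts at $l$, given that one starts at $0$. We use two renewal theorems for aperiodic $N$.

- If $N$ has an exponential moment, then $p_l-1/EN$ decays geometrically [10].
- If $P(N>l)=O(l^{-q})$ with $q>1$, then $p_l-1/EN=O(l^{1-q})$. This is contained in the scalar case of [7, Theorem 1.1].

Let $\mathcal F$ be generated by the blocks starting at or before time $0$, together with their positions. Let $\sigma\ge1$ be the next starting time, and let $k-\sigma'$ be the last starting time not exceeding $k$. Then

$$P(\sigma=j)=P(N\ge j)/EN,\qquad P(\sigma'=j)=P(N>j)/EN.$$

Let $\varphi=\varphi_2(Z'_{t_1},\dots,Z'_{t_v})$, with all $t_i\ge k\ge4M$ and $Lip(\varphi_2)=\Lambda$. After subtracting a constant, $|\varphi|\le\Lambda\sum_i(2+Y'_{t_i})$.

For $t\ge k$, condition on $\mathcal F$ and on the starting times up to $t$. If $Y_t'$ comes from steps 2–4, it is bounded. Otherwise it has the law $\int\mu_x'f(x)dx$, since all blocks are longer than $M$, and this law has a finite mean. Thus the conditional mean of $|\varphi|$, given $\mathcal F$ and the starting times up to $k$, is at most $Cv\Lambda$. In particular, $F(j)=E(\varphi\mid\sigma'=j)$ satisfies $|F(j)|\le Cv\Lambda$.

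On $\{\sigma\le k/4\}$ and for $j\le k/4$, regeneration gives

$$E(\varphi1_{\{\sigma'=j\}}\mid\mathcal F)=p_{k-j-\sigma}P(N>j)F(j).$$

Comparing with $E\varphi=\sum_jP(N>j)F(j)/EN$, we get

$$E|E(\varphi\mid\mathcal F)-E\varphi|\le Cv\Lambda\Big(\sup_{l\ge k/2}\Big|p_l-\frac1{EN}\Big|+\sum_{j>k/4}P(N\ge j)\Big).\tag{3.6}$$

For $k<4M$ the left side is at most $Cv\Lambda$, because $EY<\infty$.

For the sequence (3.5), apply (3.6) to the two independent copies in turn, with gap $\lfloor k/2\rfloor$. Integrating out one copy does not increase the Lipschitz constant. Multiplying by $\|\varphi_1\|_\infty$ gives (2.1), and the stated rates follow from (3.4). □

**Lemma 3.4.** *Under the assumptions of Theorem 3.1, for each compact $\mathcal S\subset(0,1)$ there is $c>0$ such that the sequence (3.5) satisfies $\sum_nP(\inf_{\mathcal S}\widehat r_2<c)<\infty$.*

*Proof.* Consider the first $m=\lfloor n/(8EN)\rfloor$ blocks of $(Z_i')$ that start after time $0$. They lie entirely in the sample unless $\sigma>n/4$ or their total length exceeds $n/4$. Since $EN^2<\infty$, both probabilities are summable, the second by the Hsu–Robbins theorem.

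Each block contains a response bounded by a constant, and the $m$ covariates are independent with density $f$. For large $n$ and every $x\in\mathcal S$, the set $\{K_x\ge c\}$ contains one of $O(1/h)$ fixed subintervals of $[0,1]$ of length $ch$. By Chernoff's bound, all these intervals contain at least $c'nh$ of the covariates, except with probability $Ch^{-1}e^{-c'nh}$. This is summable by $(A_3)$. □

*Proof of Theorem 3.1.* Part (i) is Lemma 3.3. For (ii), write

$$\widehat r(x)-r(x)=\frac{\sum_iK_x(X_i)\psi_i}{nh\,\widehat r_2(x)}+\frac{\sum_iK_x(X_i)Y_i^{-2}(r(X_i)-r(x))}{nh\,\widehat r_2(x)}.\tag{3.7}$$

The second term is at most $Ch$ in absolute value. By (1.2) and (3.3), every complete block contributes zero to the first numerator.

Only the four blocks covering the first and last sampled index of each copy can be incomplete. Each has the length-biased law. If its length is $N^*$, it contributes at most $CN^*$, because $\sum_j(1+T_j)=2N^*$. By (3.4), for $u\geq1$ and a large constant $C'$,

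$$P(N^*>C'u)\le\frac{2E(N-C'u/2)_+}{EN}\le CE(Y^{-2}-u)_+.\tag{3.8}$$

With Lemma 3.4, this proves (ii).

For (iii), take $\rho=\bar r_n$ and $z_n=n^{-\epsilon}\sqrt{nh}$. By Lemma 3.4, it suffices to show that $\sum_{i\le n}g_x(Z_i)=O_{a.co}(z_n)$ for almost every $x$.

An incomplete block contributes at most $CN^*$, and contributes only if its covariate is within $bh$ of $x$. By (3.8), the probability that this contribution exceeds $Cz_n$, integrated over $x$, is at most $Chz_n^{-3}$. This is summable.

The sum $V_x$ of $g_x$ over a complete block is centred by (3.3), and $|V_x|\le ChN1_{\{|X-x|\le bh\}}$. Hence $EV_x^2\le Ch^3$ and $\int EV_x^4dx\le Ch^5$. For independent copies $V_{x,j}$, the Fuk–Nagaev inequality [11], combined with Etemadi's maximal inequality, gives

$$P\Big(\max_{m\le n}\Big|\sum_{j\le m}V_{x,j}\Big|>z\Big)\le\frac{CnEV_x^4}{z^4}+C\exp\Big(-\frac{cz^2}{nEV_x^2}\Big).$$

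At $z=z_n$, the integral of the right side over $x$ is at most $Cn^{4\epsilon-1}h^3+C\exp(-cn^{-2\epsilon}h^{-2})$, which is also summable. Fubini's theorem completes the proof. □

### 3.2. Lower bounds for every sequence

The next theorem assumes no joint density.

**Theorem 3.5.** *Let $(Z_i)$ be any stationary sequence satisfying $(A_1)$–$(A_4)$ and $(A_6)$. There is a Borel set $E_0\subset[0,1]$, depending only on its law, with the following properties.*

*(i) For almost every $x\notin E_0$, there is no real sequence $(c_n)$ such that*

$$\widehat r(x)-c_n=o_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n}}\Big).$$

*(ii) $E(Y^{-p};X\in E_0)<\infty$ for every $0<p<2a+2$. If the dependence is geometric, then $E(\exp(\lambda Y^{-2});X\in E_0)<\infty$ for some $\lambda>0$.*

*(iii) If $P(X_0=X_k)=0$ for all $k\ne0$, then $Y=r(X)$ almost surely on $\{X\in E_0\}$.*

The variance calculation in [5] applies its joint density bound at every lag. If the hypothesis is read in that stronger way, (iii) shows that, under our assumptions and with nondegenerate conditional laws, no sequence improves the rate on a set of positive measure.

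Define the set of ties, its size and the associated variance by

$$\mathcal T=\{j:X_j=X_0\},\qquad N=|\mathcal T|,\qquad\Gamma(x)=E\Big(\psi_0\sum_{j\in\mathcal T}\psi_j\Bigm|X_0=x\Big).$$

By (5.1) and (5.2), $N$ is finite and $E\sum_{j\in\mathcal T}|\psi_0\psi_j|<\infty$. We take $E_0=\{\Gamma=0\}$ and put $s^2(x)=\|K\|_2^2f(x)\Gamma(x)$. We also set

$$\alpha=\frac{a(\kappa-4)}{12}>1,\qquad\gamma=\frac{\alpha-1}{2\alpha+1},\qquad\text{so that }\ \alpha(1-2\gamma)=1+\gamma.\tag{3.9}$$

The first lemma follows the block scheme of [12].

**Lemma 3.6.** *Under the assumptions of Theorem 3.5, let $m=m_n$ satisfy $mh_n\to\infty$, and let $\rho=\rho_n$ converge uniformly to $r$. Then the Lévy distance between the law of $S_{[1,m]}(x)/\sqrt{mh}$ and $\mathcal N(0,s^2(x))$ tends to zero in Lebesgue measure on $[0,1]$.*

*Proof.* Fix $t\in\mathbb R$ and put $\phi_j(x)=E\exp(itS_{[1,j]}(x)/\sqrt{mh})$. Applying (5.6) to sines and cosines gives

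$$\int|\phi_{j+j'}-\phi_j\phi_{j'}|\,dx\le Ct^2k^{1-\gamma}/m,\qquad j,j'\le k.$$

Fix $k$ and write $m=\nu k+k'$ with $0\le k'<k$. Cut $[1,m]$ into intervals of length $k$ and a remainder, and repeatedly merge neighbours in pairs. Stage $l\ge0$ involves at most $m/(2^lk)$ mergers of intervals of length at most $2^lk$. Summing over the stages,

$$\int|\phi_m-\phi_k^\nu\phi_{k'}|\,dx\le Ct^2k^{-\gamma}.\tag{3.10}$$

Next, for fixed $j$, we claim that in measure

$$h^{-1}Cov(g_x(Z_0),g_x(Z_j))\to\|K\|_2^2f(x)E(\psi_0\psi_j1_{\{X_j=X_0\}}\mid X_0=x).\tag{3.11}$$

The product of the means contributes $O(h)$. The event $\{X_j\ne X_0\}$ contributes, in $L^1(dx)$, at most $CE(W_0W_j;0<|X_j-X_0|\le2bh)\to0$. The event $\{X_j=X_0\}$ contributes a quadratic polynomial in $\rho(x)$. Its coefficients are convolutions of fixed integrable functions with $h^{-1}K^2(\cdot/h)$, so they converge in $L^1$. This proves (3.11).

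Thus $Var(S_{[1,k]}(x))/(kh)$ converges in measure to a function $s_k^2\geq0$. By (5.2), $s_k^2\to s^2$ in $L^1$ as $k\to\infty$.

With $q_0=\min(3,\kappa/2)>2$, we have $\int E|S_{[1,k]}|^{q_0}dx\le C_kh$. The remainder in the second-order expansion of $\nu(\phi_k-1)$ is therefore $O((mh)^{1-q_0/2})$ in $L^1$. Hence $\phi_k^\nu\phi_{k'}\to e^{-t^2s_k^2/2}$ in measure. Letting $k\to\infty$ in (3.10) gives $\phi_m\to e^{-t^2s^2/2}$ in $L^1(dx)$.

Integrating over $t$ against $e^{-t^2}$, we see that every subsequence has a further subsequence along which, for almost every $x$, the characteristic functions converge at almost every $t$. Since the limit is a characteristic function, this implies weak convergence. □

The second lemma is the source of the exponent $2a+2$. Theorem 3.1 shows that its range cannot be enlarged.

**Lemma 3.7.** *If $X\in[0,1]$ has a bounded density and $\eta_k=O(k^{-a})$ with $a>3$, then $EN^\theta<\infty$ for all $0<\theta<a$.*

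*Proof.* Fix $\epsilon\in(0,1)$ and let $t$ be large. Let $\lambda$ and $L=2^m$ be the least powers of two above $t^{1-\epsilon}$ and $t^{2a}$. For a power of two $\ell\le L$, let $\mathcal D_\ell$ be the partition of the line into intervals $[j\lambda/\ell,(j+1)\lambda/\ell)$. Write $n(A,I)=\#\{i\in A:X_i\in I\}$ and

$$\Phi(\tau)=\max_{\ell\le L}\frac1\ell\sum_{I\in\mathcal D_\ell}E\big(n([1,\ell],I);\,n([1,\ell],I)>\tau\big)\le1.$$

We shall prove that, for $\tau\ge2$,

$$\Phi(8m\tau)\le Cm\Big(\frac\lambda\tau\Phi(\tau/10)+\frac{\tau^{1-a}}\lambda\Big).\tag{3.12}$$

• *Splitting a crowded cell.* Fix $A=[1,\ell]$ and $I\in\mathcal D_\ell$. Call a time interval $B$ *heavy* if $n(B,I)\ge\tau$. Start with $A$ as the only active interval. At each step, halve the active intervals and discard the halves that are not heavy. Select and set aside every heavy half for which some other heavy half is not adjacent to it. The remaining heavy halves become active.

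The active intervals are pairwise adjacent, so there are at most two, and each step deals with at most four consecutive halves. The procedure ends within $m$ steps and discards at most $4m\tau$ points. If $n(A,I)>8m\tau$, the selected intervals therefore contain at least half of the points.

Let $\tilde n(B,I)=\sum_{i\in B}G_I(X_i)$, where $G_I$ is the trapezoid defined before (5.1). Since $\mathcal D_\ell$ refines $\mathcal D_{\ell'}$ for $\ell'\le\ell$, we obtain

$$\sum_{I\in\mathcal D_\ell}n(A,I)1_{\{n(A,I)>8m\tau\}}\le\frac2\tau\sum_{(B,B')}\ \sum_{I\in\mathcal D_{|B|}}\big(2\tilde n(B,I)-\tau\big)_+\,\tilde n(B',I).\tag{3.13}$$

Here $B,B'$ are dyadic subintervals of $A$ of a common length $\ell'\ge\tau$, with one or two such intervals between them. There are at most $4\ell/\ell'$ ordered pairs of each length.

• *Decoupling.* By Lemma 5.1, the covariances of the two factors in (3.13), summed over $I$, are at most $C(\ell')^{3-a}/\lambda$. Moreover $E\tilde n(B',I)\le C\lambda$. Since $G_I$ is supported on five cells,

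$$\sum_IE(2\tilde n(B,I)-\tau)_+\le50\,\ell'\,\Phi(\tau/10).$$

Take expectations in (3.13), sum over the at most $m$ lengths, and use $(\ell')^{2-a}\le\tau^{2-a}$. This proves (3.12).

• *Iteration.* Put $t_j=t/(80m)^j$. For $j\le\lceil a/\epsilon\rceil$, inequality (3.12) gives

$$\Phi(t_j)\le(\ln t)^C\big(t^{-\epsilon}\Phi(t_{j+1})+t^{\epsilon-a}\big).$$

As $\Phi\le1$, it follows that $\Phi(t)\le(\ln t)^Ct^{\epsilon-a}$.

If the value $X_i$, with $i\in[1,L]$, occurs more than $t$ times in the sequence, then either it occurs outside $[1,L]$, or its cell in $\mathcal D_L$ contains more than $t$ of $X_1,\dots,X_L$. Averaging over $i$ and using (5.1),

$$P(N>t)\le\Phi(t)+\frac CL\sum_{k\ge1}\min(k,L)k^{-3/2}\le\Phi(t)+Ct^{-a}.$$

Since $\epsilon$ is arbitrary, the lemma follows. □

We shall twice use the following fact about measurable functions $\pi_n\ge0$ on a set $\mathcal S\subset[0,1]$:

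$$\big|\{x\in\mathcal S:\pi_n(x)<1/n\}\big|\to0\quad\Longrightarrow\quad\sum_n\pi_n=\infty\ \text{ a.e. on }\mathcal S.\tag{3.14}$$

To see this, integrate the series over a set on which it is bounded.

*Proof of Theorem 3.5.* (i) It suffices to work on

$$\mathcal S=\{x\in[1/R,1-1/R]:1/R\le\Gamma(x)\le R\},$$

where $R$ is an arbitrary integer. On this set put

$$\delta_n(x)=\frac{\sqrt\gamma}8\,\frac{s(x)}{f(x)r_2(x)}\sqrt{\frac{\ln n}{nh}},$$

and take $\rho=\bar r_n+\delta_n1_{\mathcal S}$. Since $K\ge0$, we have $\widehat r(x)>\rho(x)$ whenever $\sum_{i\le n}g_x(Z_i)>0$, that is, whenever

$$S_{[1,n]}(x)>nh\,\delta_n(x)E\widehat r_2(x)=\big(\sqrt\gamma/8+o(1)\big)s(x)\sqrt{nh\ln n}.\tag{3.15}$$

Let $J=\lfloor(\gamma/16)\ln n\rfloor$, $k=\lceil n^{1-2\gamma}\rceil$ and $\ell=\lfloor n/J\rfloor-k$. Choose successive intervals $B_1,\dots,B_J\subset[1,n]$ of length $\ell$, separated by gaps of length $k$. Put

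$$U_j=\chi\Big(\frac{S_{B_j}(x)}{s(x)\sqrt{\ell h}}\Big),\qquad\chi(y)=\min\big(1,(y-1)_+\big).$$

By $(A_3)$, $\ell h\to\infty$. Since $P(\mathcal N(0,1)>2)>e^{-4}$, Lemma 3.6 gives $EU_j\ge e^{-4}$ outside a set of points $x$ whose measure tends to zero. By stationarity this set does not depend on $j$.

Apply (5.3) to $U_1\cdots U_{j-1}$ and $U_j$. As functions of the summands, both have Lipschitz constant at most $C/\sqrt{\ell h}$. Summing over $j$,

$$\int_{\mathcal S}\Big|E\prod_jU_j-\prod_jEU_j\Big|dx\le CJnk^{-\alpha}\le CJn^{-\gamma}.$$

For $D=[1,n]\setminus\bigcup_jB_j$, inequality (5.5) gives

$$\int P\big(|S_D(x)|>\sqrt{nh}\big)dx\le CJn^{-2\gamma}.$$

Both integrands are thus at most $n^{-\gamma/2}$ outside a set of vanishing measure.

For the remaining $x$ and large $n$, with probability at least $n^{-\gamma/4}-2n^{-\gamma/2}\ge1/n$, all the $U_j$ are positive and $|S_D|\le\sqrt{nh}$. On this event,

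$$S_{[1,n]}(x)\ge Js(x)\sqrt{\ell h}-\sqrt{nh}=\big(\sqrt\gamma/4+o(1)\big)s(x)\sqrt{nh\ln n},$$

so (3.15) holds. The same argument with reversed signs applies to the lower tail. Hence (3.14) applies to

$$\pi_n=\min\big\{P(\widehat r>\bar r_n+\delta_n),\ P(\widehat r<\bar r_n-\delta_n)\big\}.$$

Since $P(|\widehat r-c_n|>\delta_n)\ge\pi_n$ for every real $c_n$, this proves (i).

(ii) Let $\Theta$ be a function of the unordered family $(Z_j)_{j\in\mathcal T}$. By stationarity,

$$E\big(\Theta N^{-1}F(Z_j);j\in\mathcal T\big)=E\big(\Theta N^{-1}F(Z_0);-j\in\mathcal T\big).$$

Summing over $j$ gives the mass transport identity

$$E\big(\Theta F(Z_0)\big)=E\Big(\frac\Theta N\sum_{j\in\mathcal T}F(Z_j)\Big),\tag{3.16}$$

valid if $\Theta,F\ge0$ or if $\Theta F(Z_0)$ is integrable.

Put $\Psi=\sum_{j\in\mathcal T}\psi_j$, and take $\Theta=\Psi1_{\{X_0\in E_0\}}$ and $F=\psi$. We get $E(\Psi^2/N;X_0\in E_0)=0$. By (1.2),

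$$\sum_{j\in\mathcal T}T_j=N\quad\text{almost surely on }\{X_0\in E_0\}.\tag{3.17}$$

The $T_j$ are nonnegative, so a second application of (3.16) yields

$$E(T_0^{1+\theta};X_0\in E_0)=E\Big(\frac1N\sum_{j\in\mathcal T}T_j^{1+\theta};X_0\in E_0\Big)\le EN^\theta.$$

By Lemma 3.7 this is finite for $0<\theta<a$, which proves the first claim.

Under geometric dependence, (5.1) shows that $P(N>2k+1)\le2\sum_{j>k}P(X_j=X_0)$ decays geometrically. Since (3.17) gives $T_0\le N$ on $\{X_0\in E_0\}$, the second claim follows.

(iii) Without ties, $\Psi=\psi_0$, and $\psi_0=0$ means $Y_0=r(X_0)$. □

For exponential tails, the term $\ln n/(nh_n)$ obtained in Theorem 3.1 is itself optimal.

**Theorem 3.8.** *Assume $(A_1)$–$(A_4)$ and $(A_6)$. Suppose that $h_n\ge n^{-\beta}$ for some $\beta<1$ and all large $n$, and that $h_n/h_{n-1}=1+O(1/n)$. Suppose also that $P(Y^{-2}>t\mid X=x)\ge e^{-\lambda t}$ for some $\lambda,t_0>0$, all $t\ge t_0$ and all $x$. Then, for almost every $x$, $\widehat r(x)-r(x)$ is not $o_{a.co}(\ln n/(nh_n))$.*

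*Proof.* Let $x$ range over a compact subinterval of $(0,1)$. For small $c$, the event

$$\mathcal E_n=\Big\{K_x(X_n)\ge c,\ \ Y_n^{-2}>\frac{1-\beta}{2\lambda}\ln n\Big\}$$

has probability at least $c'n^{-(1+\beta)/2}$ when $n$ is large.

Let $\bar K\ge0$ be Lipschitz, compactly supported and equal to one on $[-2b,2b]$. Put

$$d_i=\bar K\Big(\frac{x-X_i}{h_n}\Big)(Y_i^{-1}+Y_i^{-2}),\qquad D_m=\sum_{i=1}^md_i,$$

and choose $C_1$ with $ED_{2n}\le C_1nh_n/2$. Since $d_n\ge1$ on $\mathcal E_n$, averaging over $n$ shifts gives

$$P(\mathcal E_n,\,D_n>C_1nh_n)\le\frac1nE(D_{2n};D_{2n}>C_1nh_n)\le\frac{4Var(D_{2n})}{C_1n^2h_n}.$$

By (5.5), applied with a multiple of $\bar K$ and $\rho=-1$, the integral of this bound over $x$ is $O(1/n)$. Outside a set of vanishing measure, the event $\mathcal E_n\cap\{D_n\le C_1nh_n\}$ therefore has probability at least $1/n$.

For $m\in\{n-1,n\}$, let $\widehat r^{(m)}$ be the estimator based on $m$ observations and put

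$$\Delta_m=\sum_{i=1}^mK\Big(\frac{x-X_i}{h_m}\Big)\big(Y_i^{-1}-r(x)Y_i^{-2}\big).$$

Then $|\Delta_m|\le CD_n|\widehat r^{(m)}(x)-r(x)|$. On the above event we also have $|\Delta_n-\Delta_{n-1}|\ge c\ln n-CD_n/n$. One of the two estimators thus has error at least $c\ln n/(nh_n)$. Apply (3.14) to the sum of the two corresponding probabilities. □

### 3.3. The exact thresholds

Fix the law of $(X,Y)$. We call the rate *improvable* in a class of stationary sequences if some member of the class with this marginal satisfies

$$\widehat r(x)-\bar r_n(x)=o_{a.co}\Big(\sqrt{\frac{\ln n}{nh_n}}\Big)\quad\text{for almost every }x\in[0,1].$$

**Corollary 3.9.** *Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_5)$, and let $h_n=n^{-\beta}$ with $0<\beta<1$.*

*(i) The rate is improvable among geometrically η-dependent sequences if and only if $E\exp(\lambda Y^{-2})<\infty$ for some $\lambda>0$.*

*(ii) Suppose that $P(Y<y)\asymp y^p$ as $y\to0$, with $p>8$. The rate is improvable among sequences with $\eta_k=O(k^{-a})$ if and only if $a\le p/2-1$.*

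*Both statements remain true if $X_1$ and $X_2$ are required to be independent.*

*Proof.* Sufficiency follows from parts (i) and (iii) of Theorem 3.1.

Conversely, if a sequence satisfying $(A_6)$ improves the rate, then $E_0$ has full measure by Theorem 3.5(i). In the geometric case, Theorem 3.5(ii) gives the exponential moment. In case (ii), suppose that $a>p/2-1$. Then $(A_4)$ and $(A_6)$ hold with $\kappa=8$, and Theorem 3.5(ii) gives $EY^{-p}<\infty$. This contradicts $P(Y<y)\asymp y^p$. □

## 4. Examples

Let $Y=m(X)\xi$, where $m$ is positive and Lipschitz, $f$ is as in $(A_1)$, and $\xi$ is independent of $X$. The three laws in Table 1 satisfy $(A_1)$, $(A_4)$ and $(A_5)$, so Corollary 3.9 applies.

Table 1. Is the rate improvable for $h_n=n^{-\beta}$?

| Law of the noise | Geometric $\eta_k$ | $\eta_k=O(k^{-a})$ |
|---|---|---|
| $\xi^{-2}$ exponential | yes | yes, for every $a$ |
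| $\xi$ log-normal | no | yes, for every $a$ |
| $\xi$ gamma with shape $p>8$ | no | if and only if $a\le p/2-1$ |

Comments.

- In the first row, let $1/2\le\beta<1$. By Theorems 3.1 and 3.8, the best almost complete order of $\widehat r-r$ under geometric dependence is exactly $\ln n/(nh_n)$, both at almost every point and uniformly on compact subintervals of $(0,1)$.
- Wherever the answer is negative, the independence of $\xi$ and $X$ forces $E_0$ to be a null set. The lower bound then holds at almost every point, for every sequence in the class and every bandwidth satisfying $(A_3)$.

## 5. Appendix

In Lemmas 5.1 and 5.2, $A$ and $B$ are finite sets of integers with $\min B-\max A\ge k\ge1$.

**Lemma 5.1.** *Let $(\varphi_j)$ and $(\chi_j)$ be finite families of functions of $(Z_i)_{i\in A}$ and $(Z_i)_{i\in B}$ respectively. Suppose that $\sum_j|\varphi_j|\le R|A|$ and $\sum_j|\chi_j|\le R|B|$. Suppose also that $\sum_j|\varphi_j(z)-\varphi_j(z')|\le\Lambda\|z-z'\|_1$, and likewise for $(\chi_j)$. Then*

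$$\sum_j|Cov(\varphi_j,\chi_j)|\le2|A||B|R\Lambda\eta_k.$$

*Proof.* After changing the signs of some $\chi_j$, all the covariances are nonnegative. Their sum is the average of $Cov(\sum_je_j\varphi_j,\sum_je_j\chi_j)$ over all choices of signs $e_j=\pm1$. Apply (2.1) to each choice. □

Given a partition of the line into intervals $I$ of length $\delta$, let $G_I$ be the trapezoid that equals one on $I$ and its two neighbours and decreases linearly to zero across the next cell on each side. Then

$$\sum_IG_I\le5,\qquad\sum_I|G_I(u)-G_I(u')|\le\frac{C|u-u'|}\delta,\qquad1_{\{|u-u'|\le\delta\}}\le\sum_IG_I(u)G_I(u').$$

If $f$ is bounded, Lemma 5.1 gives $P(X_0=X_k)\le C(\delta+\eta_k/\delta)$ for every $\delta>0$. Hence

$$P(X_0=X_k)\le C\sqrt{\eta_k}.\tag{5.1}$$

**Lemma 5.2.** *Assume $(A_1)$, $(A_2)$, $(A_4)$ and $(A_6)$, and let $\alpha$ be as in (3.9). Then*

$$E\big(W_0W_k;|X_0-X_k|\le2bk^{-a/3}\big)\le Ck^{-\alpha}.\tag{5.2}$$

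*Let $U_x$ and $V_x$ be 1-Lipschitz functions of $(g_x(Z_i))_{i\in A}$ and $(g_x(Z_i))_{i\in B}$ respectively, depending measurably on $x$. Then, for $0<h\le1$,*

$$\int_0^1|Cov(U_x,V_x)|\,dx\le Ch|A||B|k^{-\alpha}.\tag{5.3}$$

*The constant depends on $\rho$ only through a bound on $\|\rho\|_\infty$.*

*Proof.* Put $q=\kappa/2$, $w=k^{a/6}$ and $\delta=w^{-2}$. Then $w^2\eta_k/\delta\le C\delta$ and $\delta\le w^{2-q}=k^{-\alpha}$. By Hölder's inequality, whatever the joint law of $Z_i$ and $Z_j$,

$$E(W_iW_j;Y_i^{-2}>w)\le\big\|W_i1_{\{W_i>w\}}\big\|_{q/(q-1)}\|W_j\|_q\le Cw^{2-q}.\tag{5.4}$$

A tilde will mean that each $Y_i$ is replaced by $\max(Y_i,w^{-1/2})$. Thus $\widetilde W$ is bounded by $2w$ and has Lipschitz constant at most $2w^{3/2}\le2w/\delta$.

Apply Lemma 5.1 to the functions $G_I(X)\widetilde W$, with cells of length $2b\delta$, $R=Cw$ and $\Lambda=Cw/\delta$. The covariances sum to at most $C\delta$. So do the products of the means, since $f$ and $r_2$ are bounded. Removing the truncation by (5.4) gives (5.2).

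For (5.3), subtract constants so that both Lipschitz functions vanish at the origin. Then $|U_x|\le C\sum_{i\in A}K_x(X_i)W_i$, and similarly for $V_x$. Note also that

$$\int K_x(u)K_x(u')\,dx\le Ch1_{\{|u-u'|\le2bh\}}.$$

If $h<\delta$, use $|Cov(U_x,V_x)|\le E|U_xV_x|+E|U_x|E|V_x|$. The second term is at most $Ch^2|A||B|$. The proof of (5.2) applies, with the same $w$ and $\delta$, to every lag at least $k$. It bounds the integral of the first term by $Ch|A||B|k^{-\alpha}$.

If $h\ge\delta$, replacing $U_x,V_x$ by $\widetilde U_x,\widetilde V_x$ changes the integral by at most $Ch|A||B|k^{-\alpha}$, in view of (5.4). On a grid $x\in x_0+3bh\mathbb Z$, the functions $\tilde g_x$ have disjoint supports. They are bounded by $Cw$ and have Lipschitz constants at most $Cw/\delta$. Lemma 5.1 bounds the sum of the absolute covariances over the grid by $C|A||B|\delta$. Integration over $x_0\in[0,3bh)$ gives (5.3). □

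**Lemma 5.3.** *Under the assumptions of Lemma 5.2, every finite $A\subset\mathbb Z$ satisfies*

$$\int_0^1ES_A(x)^2dx\le Ch|A|.\tag{5.5}$$

*If $A,B$ are adjacent intervals of length at most $k$, and $\varphi,\chi$ are 1-Lipschitz functions on $\mathbb R$, then*

$$\int_0^1\big|Cov\big(\varphi(S_A(x)),\chi(S_B(x))\big)\big|dx\le Chk^{1-\gamma}.\tag{5.6}$$

*Proof.* We have $\int Eg_x(Z_0)^2dx\le Ch$. Summing (5.3) over pairs of indices gives (5.5), since $\alpha>1$.

For (5.6), delete from $B$ the $l=\lceil k^{1-2\gamma}\rceil$ indices nearest to $A$, or all of $B$ if it is shorter. By (5.5) and the Cauchy–Schwarz inequality, this changes the integral by at most $Ch\sqrt{kl}$. By (5.3), the remaining integral is at most $Chk^2l^{-\alpha}$. Both bounds are $O(hk^{1-\gamma})$ by (3.9). □
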